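# The hybrid Bregman ADMM with quadratic kernels for difference-of-convex problems with a stable convex part: no rank condition and no penalty threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the hybrid Bregman alternating direction method of multipliers of Tu, Zhang, Gao and Feng for linearly constrained difference-of-convex problems. Its convergence theorem requires a smooth block, a surjective constraint matrix for that block, and a large penalty parameter. For quadratic kernels, strongly convex subproblems and a constant extrapolation parameter below $1/3$, we replace these requirements by a stability condition on the convex part and a lower bound on the proximal parameter for the concave part. The stability condition holds in the original setting. It also holds, for arbitrary matrices, when the convex part is a polyhedral function plus a convex function with Lipschitz gradient. The penalty is any positive number, and the bound on the proximal parameter is independent of the concave part, which may be nonsmooth. For definable data, every bounded sequence of iterates then has finite length and converges to a critical point. Examples show that neither the stability condition nor the bound on the proximal parameter can be deleted.

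**Keywords** Difference-of-convex problems · Alternating direction method of multipliers · Error bound · Kurdyka–Łojasiewicz inequality · Total variation

## 1 Introduction

Let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. We study the difference-of-convex (DC) problem

$$\min_{x,y}\ \Phi(x,y)=f_1(x)-f_2(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

where $f_1$ and $g$ are proper closed convex functions and $f_2:\mathbb R^{n_1}\to\mathbb R$ is convex. Sparse recovery and image restoration with the regularizer $\|\cdot\|_1-\|\cdot\|_2$ are typical instances.

For convex problems with a saddle point, the alternating direction method of multipliers (ADMM) needs neither smoothness nor surjectivity, and every penalty $\beta>0$ is admissible. The standard nonconvex theory is much more restrictive. It bounds the change of the multiplier by the change of a smooth block, which requires a range condition and a large $\beta$, see [9,10,16].

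For problem (1), Sun et al. [15] linearized the concave part inside a Bregman ADMM. Tu et al. [17] added extrapolation and the proximal step on $f_2^*$ of Banert and Boţ [2], with a parameter $r\ge0$. Their Theorem 2 proves convergence of bounded iterates under a Kurdyka–Łojasiewicz (KL) assumption and allows a nonsmooth $f_2$. It assumes that $\nabla g$ is Lipschitz, that $B$ is surjective and that $\beta$ exceeds a threshold. The multi-block extension of Pham et al. [12] keeps a smooth block, a range condition and a threshold. The related Douglas–Rachford method in [11] keeps a smooth term and a step size bound.

Other methods avoid the range condition. Zhang and Luo [19,20] proposed a smoothed proximal augmented Lagrangian method with a small dual step for a smooth objective over a polyhedron. The methods in [5,14] allow both DC components to be nonsmooth, and in that case provide approximate stationary points. Recent studies of ADMM include a local analysis [18] and a fixed-parameter analysis of composite problems over prox-regular sets [6]. To our knowledge, none of these works proves convergence to an exact critical point of (1) with fixed parameters, an arbitrary nonsmooth concave part and no range condition.

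This gap affects the motivating application of [17], total variation restoration. There $-B$ is the discrete gradient from $\mathbb R^n$ to $\mathbb R^{2n}$, which is never surjective, and the regularizer is not weakly convex. Can the method of [17], left unchanged, be shown to converge on such problems, and does it need a large penalty at all?

We answer these questions for quadratic kernels, strongly convex subproblems and constant extrapolation $\alpha<1/3$. We introduce a stability condition on $(f_1,g,A,B,b)$, which covers both the setting of [17] and polyhedral-plus-smooth functions with arbitrary matrices. Under this condition, for every $\beta>0$ there is a number $r_0$, independent of $f_2$, with the following properties for $r\ge r_0$. Bounded iterates have square summable steps and only critical accumulation points. If the data are also definable, the iterates converge with finite length (Theorem 1). Boundedness is automatic for finite-valued level-bounded problems (Lemma 7). Our theorem does not cover nonquadratic kernels, variable extrapolation or small $r$, which [17] allows under its own hypotheses. For small $r$ the conclusion is false in our setting (Sect. 5).

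## 2 Preliminaries

We collect here the notation and two known results.

For a positive semidefinite matrix $P$, let $\langle u,v\rangle_P=\langle u,Pv\rangle$ and $\|u\|_P^2=\langle u,u\rangle_P$. For a sequence $\{a_k\}$, let $\Delta a_k=a_k-a_{k-1}$. We write

$$z=(x,y),\qquad M=[A\ \ B],\qquad h(z)=f_1(x)+g(y),\qquad F=h+\iota_{\{z:Mz=b\}},$$

where $\iota$ denotes an indicator function. The symbol $\partial$ denotes the limiting subdifferential. Note that $\partial F(z)+\operatorname{Im}M^T=\partial F(z)$.

The subdifferential of a proper closed convex function has a closed graph. The values of such a function converge to its value at the limit along any convergent sequence that carries bounded subgradients.

**Definition 1** A triple $(x,y,\lambda)$ is a critical point of (1) if
$$A^T\lambda\in\partial f_1(x)-\partial f_2(x),\qquad B^T\lambda\in\partial g(y),\qquad Ax+By=b.$$

The first result concerns the sensitivity of linear programs.

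**Lemma 1** ([13, Theorem 10.5]) *For every matrix $W$ there is a constant $\kappa_W$ with the following property, for all $a,e,e'$. Suppose that $u$ solves $\min\{\langle a,u\rangle:Wu\le e\}$, and that the program with $e'$ in place of $e$ has a finite value. Then the latter has a solution $u'$ with $\|u'-u\|\le\kappa_W\|e'-e\|$.*

The second is the two-sided KL inequality. "Definable" refers to a fixed o-minimal structure on the real field, for example that of semialgebraic sets.

**Lemma 2** ([3, Theorem 14]) *Let $\Upsilon$ be proper, lower semicontinuous and definable, let $\Lambda\in\mathbb R$, and let $\mathcal B$ be a bounded set. There are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that*
$$\varphi'(|\Upsilon(u)-\Lambda|)\operatorname{dist}(0,\partial\Upsilon(u))\ge1\quad\text{whenever } u\in\mathcal B,\ 0<|\Upsilon(u)-\Lambda|<\eta .$$

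Concavity is no restriction. The function in [3] is definable, so its derivative is monotone near $0$. If the derivative is nondecreasing there, a linear function can be used instead.

## 3 The hybrid Bregman alternating direction method of multipliers

We begin with the condition that replaces smoothness and surjectivity. It does not involve $f_2$, and it is modelled on the global dual error bound of Zhang and Luo [20].

**Definition 2** The convex part of (1) is *stable* if for every $\delta>0$ there is $\kappa\ge1$ with the following property. Whenever $s\in\partial h(z)$, there exist $z'$ and $s'\in\partial F(z')$ with
$$\|z'-z\|\le\kappa\|Mz-b\|,\qquad\|s'-s\|\le\delta\|Mz-b\|. \tag{2}$$

The following sufficient conditions are proved in the Appendix.

**Proposition 1** *Suppose that $Mz=b$ for some $z\in\operatorname{dom}h$. The convex part is stable in each of the following cases.*

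(i) *$g$ has a Lipschitz gradient and $\operatorname{Im}A\subseteq\operatorname{Im}B$.*

(ii) *$f_1$ has a Lipschitz gradient and $\operatorname{Im}B\subseteq\operatorname{Im}A$.*

(iii) *Each of $f_1$ and $g$ is the sum of a polyhedral convex function, possibly extended-valued, and a convex function with Lipschitz gradient. The matrices $A$ and $B$ are arbitrary.*

Case (i) contains every problem satisfying Assumption 1 of [17]. Our standing assumption is as follows.

**Assumption 1**

(a) $f_1$ and $g$ are proper closed convex, $f_2$ is finite and convex, and the convex part of (1) is stable.

(b) $\beta>0$, $\alpha\in[0,1/3)$, and $P,Q$ are symmetric positive semidefinite matrices.

(c) The functions $f_1+\frac12\|\cdot\|^2_{P+\beta A^TA}$ and $g+\frac12\|\cdot\|^2_{Q+\beta B^TB}$ are strongly convex with a modulus $\theta>0$.

Strong convexity of the subproblems, as in (c), is also implied by the parameter conditions of [17]. With the kernels $\frac12\|\cdot\|_P^2$ and $\frac12\|\cdot\|_Q^2$, the method of [17] reads as follows.

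**Algorithm 1** Choose $r\ge0$ and $(\xi_0,x_0,y_0,\lambda_0)$, and put $x_{-1}=x_0$. For $k=0,1,\dots$, set $u_k=x_k+\alpha(x_k-x_{k-1})$ and compute

$$\begin{aligned}
\xi_{k+1}&\in\arg\min_\xi\ f_2^*(\xi)-\langle x_k,\xi\rangle+\tfrac r2\|\xi-\xi_k\|^2,\\
x_{k+1}&=\arg\min_x\ f_1(x)-\langle\xi_{k+1}+A^T\lambda_k,x\rangle+\tfrac\beta2\|Ax+By_k-b\|^2+\tfrac12\|x-u_k\|_P^2,\\
y_{k+1}&=\arg\min_y\ g(y)-\langle B^T\lambda_k,y\rangle+\tfrac\beta2\|Ax_{k+1}+By-b\|^2+\tfrac12\|y-y_k\|_Q^2,\\
\lambda_{k+1}&=\lambda_k-\beta(Ax_{k+1}+By_{k+1}-b).
\end{aligned}$$

We write $\omega_k=(x_k,y_k,\lambda_k)$ and $w_k=(\xi_k,\omega_k)$.

**Remark 1** The choice $P=Q=0$ gives the classical ADMM subproblems, and $P=tI-\beta A^TA$ gives a linearized $x$-step. If $f_2$ is a positive multiple of $\|\cdot\|^2$, the $\xi$-step is, up to scaling, the exponential averaging step of [19].

Consider now the total variation problem of [15,17],

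$$\min_{x,y}\ \rho\|x\|_1-\rho\|x\|_2+\tfrac12\|Hy-y^0\|^2\quad\text{s.t.}\quad x-\mathsf Ky=0, \tag{3}$$

where $\rho>0$. The next statement is also proved in the Appendix.

**Proposition 2** *Let $H$ be injective and let $\mathsf K$ be any matrix. For all $\beta,\alpha,P,Q$ as in Assumption 1(b), there is $r_0$ with the following property. For every $r\ge r_0$ and every starting point, $\{\omega_k\}$ has finite length and converges to a critical point of (3).*

**Remark 2** Proposition 2 of [17] assumes $\lambda_{\min}(\mathsf K\mathsf K^T)>0$. For the discrete gradient $\mathsf K\in\mathbb R^{2n\times n}$, the matrix $\mathsf K\mathsf K^T$ has order $2n$ and rank at most $n$, so that hypothesis cannot hold. The proposition above does apply to this operator.

## 4 Convergence analysis

Assumption 1 is in force throughout this section. Divide $f_1,f_2,g,P,Q,\theta,\xi_k,\lambda_k$ by $\beta$ and replace $r$ by $\beta r$. This gives a run with penalty $1$ and preserves stability. We therefore take $\beta=1$ in all proofs.

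For $k\ge1$, put
$$p_k=\Delta x_k,\quad q_k=\Delta y_k,\quad c_k=Mz_k-b=-\Delta\lambda_k,\quad d_k=-Bq_k,\quad v_k=c_k+d_k,$$
and let $p_0=0$. For $k\ge2$ we have
$$Ap_k=v_k-c_{k-1}=\Delta v_k+d_{k-1}. \tag{4}$$
With $G=\operatorname{diag}((1-\alpha)P,\ Q+B^TB)$, define
$$\zeta_k=\big(P(p_k-\alpha p_{k-1}),\ (Q+B^TB)q_k\big)=G\Delta z_k+(\alpha P\Delta p_k,0).$$
The optimality conditions of the subproblems are
$$x_{k-1}-r\Delta\xi_k\in\partial f_2^*(\xi_k),\qquad s_k:=(\xi_k,0)+M^T(\lambda_k-d_k)-\zeta_k\in\partial h(z_k). \tag{5}$$

Write $s_k=(s_k^x,s_k^y)$, so that $s_k^y=B^T\lambda_k-Qq_k$. By monotonicity, $m_k^x=\langle\Delta s_k^x,p_k\rangle$ and $m_k^y=\langle\Delta s_k^y,q_k\rangle$ are nonnegative for $k\ge2$. Assumption 1(c) gives
$$\theta\|p_k\|^2\le m_k^x+\|Ap_k\|^2+\|p_k\|_P^2,\qquad\theta\|q_k\|^2\le m_k^y+\|d_k\|^2+\|q_k\|_Q^2. \tag{6}$$

Let $\delta\in(0,1]$, to be chosen in Proposition 3. Take $\kappa$ from Definition 2 and put $T=\lceil\kappa/\delta\rceil$. Applying (2) to $(z_k,s_k)$, we obtain feasible points $z_k'=(x_k',y_k')=z_k+n_k$ and vectors $\varepsilon_k$ with
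$$(\xi_k,0)-\zeta_k+\varepsilon_k\in\partial F(z_k'),\qquad\|n_k\|\le\kappa\|c_k\|,\qquad\|\varepsilon_k\|\le\delta\|c_k\|. \tag{7}$$

The analysis uses the functions
$$\Psi(\xi,z)=F(z)+f_2^*(\xi)-\langle\xi,x\rangle,\qquad\mathcal L(\xi,z,\lambda)=h(z)+f_2^*(\xi)-\langle\xi,x\rangle-\langle\lambda,Mz-b\rangle,$$
and their values $V_k=\Psi(\xi_k,z_k')$ and $\ell_k=\mathcal L(w_k)$. Our potential is
$$E_k=V_k+\mu(V_k-\ell_k),$$
with a small $\mu\in(0,1]$. The Lagrangian enters with a negative sign, so multiplier ascent lowers the potential. Combining primal descent with dual ascent in this way is an idea of [19,20].

The contribution of the $\xi$-steps is
$$I_k=\sum_{i=2}^k\big[f_2^*(\xi_i)-f_2^*(\xi_{i-1})-\langle\Delta\xi_i,x_{i-1}\rangle\big].$$
By (5) and convexity,
$$I_k-I_{k-1}\le-r\|\Delta\xi_k\|^2. \tag{8}$$

We estimate the potential over an interval rather than over one step. Fix $N>K\ge T+3$, let $J=\{K-T-2,\dots,N\}$, and set
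$$\sigma_K^2=\sum_{k=K-T-2}^K\|\Delta w_k\|^2,\qquad\mathcal X^2=\sum_{k\in J}\|\Delta\xi_k\|^2,\qquad\mathcal Z^2=\sum_{k\in J}\|\Delta z_k\|^2,$$
$$\mathcal R^2=\mathcal Z^2+\sum_{k\in J}\|c_k\|^2,\qquad\mathcal D^2=\frac1{T^2}\sum_{k=K+1}^N\|z_k-z_{k-T}\|_G^2 .$$
Sums without limits run over $K<k\le N$.

Two kinds of generic constants occur. A constant $C_0$ depends only on $A,B,P,Q,\alpha,\theta$, whereas $C$ may also depend on $\delta$ and $\kappa$. Neither depends on $f_2$, $r$, $K$, $N$ or the starting point. We write $X\lesssim Y$ if
$$X\le Y+C(\sigma_K^2+\mathcal X\mathcal R+\mathcal X^2),$$
and call $X$ *negligible* if $|X|\lesssim0$. The terms containing $\mathcal X$ will eventually be absorbed by (8).

The first lemma adapts the monotonicity of the ADMM residual [8]. Its treatment of extrapolation, including the bound $1/3$, follows [1].

**Lemma 3** *The following quantities are negligible:*
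$$\max_{k\in J}\|\Delta w_k\|^2,\qquad\sum(m_k^x+m_k^y),\qquad\sum_{k=K-T}^N\big(\|\Delta v_k\|^2+\|\Delta p_k\|_P^2+\|\Delta q_k\|_Q^2\big).$$

*Proof* We have $\Delta(\lambda_k-d_k)=-(v_k-d_{k-1})$. By (4),
$$\langle v_k-d_{k-1},Ap_k\rangle=\langle v_k,\Delta v_k\rangle+\langle c_{k-1},d_{k-1}\rangle .$$
Also, $m_k^y=\langle c_k,d_k\rangle-\langle\Delta q_k,q_k\rangle_Q$. These identities give
$$m_k^x+m_{k-1}^y+\langle v_k,\Delta v_k\rangle+\langle\Delta q_{k-1},q_{k-1}\rangle_Q+\langle\Delta p_k-\alpha\Delta p_{k-1},p_k\rangle_P=\langle\Delta\xi_k,p_k\rangle \tag{9}$$
and
$$m_k^y+\|d_k\|^2+\|q_k\|_Q^2=\langle v_k,d_k\rangle+\langle q_{k-1},q_k\rangle_Q. \tag{10}$$

Put $a_k=\frac12\|p_k\|_P^2$ and $e_k=\frac12\|v_k\|^2+\frac12\|q_{k-1}\|_Q^2$. Then
$$\langle\Delta p_k,p_k\rangle_P=\Delta a_k+\tfrac12\|\Delta p_k\|_P^2,\qquad\langle\Delta p_{k-1},p_k\rangle_P\le\Delta a_{k-1}+\|\Delta p_{k-1}\|_P^2+\tfrac12\|\Delta p_k\|_P^2 .$$
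Summing (9) from $K+1$ to $n$, where $K<n\le N$, we obtain
$$\begin{aligned}
e_n+a_n-\alpha a_{n-1}+\sum_{k=K+1}^n\Big(&m_k^x+m_{k-1}^y+\tfrac12\|\Delta v_k\|^2+\tfrac12\|\Delta q_{k-1}\|_Q^2\\
&+\tfrac{1-3\alpha}2\|\Delta p_k\|_P^2\Big)\le\mathcal N,
\end{aligned} \tag{11}$$
where $\mathcal N=C_0\sigma_K^2+\mathcal X\mathcal R$. In particular $a_n\le\alpha a_{n-1}+\mathcal N$, so $a_n\le a_K+\mathcal N/(1-\alpha)$. Hence $a_n$, $e_n$ and the sum in (11) are negligible, uniformly in $n$.

By Young's inequality, (10) implies $m_n^y+\|d_n\|^2+\|q_n\|_Q^2\le2e_n$. It follows that $m_n^y$, $\|c_n\|^2=\|v_n-d_n\|^2$ and, by (6), $\|q_n\|^2$ are negligible. By (4) and (6), so is $\|p_n\|^2$. Finally, $\|\Delta\xi_n\|^2\le\mathcal X^2$, and the terms of the statement with index at most $K$ are bounded by $C_0\sigma_K^2$. □

Next we show that the values at the feasible points decrease with the drift $\mathcal D$, up to an error of order $\delta$.

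**Lemma 4** *Let $U_k=V_k-I_k$. Then*
$$U_N-U_K\lesssim-\tfrac12\mathcal D^2+C_0\delta\mathcal R^2 .$$

*Proof* Let $K-T<j<k\le N$ with $k-j\le T$. By the definitions,
$$U_k-U_j=\big[F(z_k')-F(z_j')-\langle\xi_k,x_k'-x_j'\rangle\big]+\sum_{i=j+1}^k\langle\Delta\xi_i,x_{i-1}-x_j'\rangle. \tag{12}$$
By (7), the bracket lies between
$$\langle(\xi_j-\xi_k,0)+\varepsilon_j-\zeta_j,\ z_k'-z_j'\rangle\quad\text{and}\quad\langle\varepsilon_k-\zeta_k,\ z_k'-z_j'\rangle .$$
Consequently $|U_k-U_j|\le C\max_{i\in J}\|\Delta w_i\|^2$, which is negligible by Lemma 3.

Now sum (12) over $j=K+1-T,\dots,N-T$ and $k=j+l$, $l=1,\dots,T$. For a fixed lag $l$, the left side telescopes to
$$\sum_{i=1}^l(U_{N-T+i}-U_{K-T+i}).$$
This differs from $l(U_N-U_K)$ by a negligible quantity. The whole left side therefore equals $\frac{T(T+1)}2(U_N-U_K)$ up to a negligible quantity.

On the right side, the terms containing $\Delta\xi_i$ contribute at most $C\mathcal X\mathcal R$. The upper bound for the bracket equals
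$$-\langle G\Delta z_k,z_k-z_j\rangle+\langle\varepsilon_k,z_k-z_j\rangle+\langle\varepsilon_k-\zeta_k,n_k-n_j\rangle-\alpha\langle\Delta p_k,x_k-x_j\rangle_P. \tag{13}$$
Since $\langle G\Delta z_k,z_k-z_j\rangle\ge\frac12\|z_k-z_j\|_G^2-\frac12\|z_{k-1}-z_j\|_G^2$, the first terms in (13) sum to at most $-\frac{T^2}2\mathcal D^2$.

For a fixed lag $l$, we have $\sum_j\|z_{j+l}-z_j\|^2\le T^2\mathcal R^2$. By (7) and the Cauchy–Schwarz inequality, the other three terms in (13), summed over $j$, are at most
$$\delta T\mathcal R^2,\qquad C_0\kappa\mathcal R^2,\qquad\mathcal R^2+C\sum_{k=K-T}^N\|\Delta p_k\|_P^2,$$
respectively. By Lemma 3 and $1\le\kappa\le\delta T$, their total is $\lesssim C_0\delta T\mathcal R^2$. Summing over the $T$ lags and dividing by $T(T+1)/2$ proves the claim. □

The Lagrangian, in contrast, rises with the constraint violation.

**Lemma 5** *We have*
$$(\ell_K-I_K)-(\ell_N-I_N)\lesssim-\tfrac12\mathcal R^2+C_0\mathcal Z^2 .$$

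*Proof* By convexity,
$$h(z_k)-h(z_{k-1})\ge\langle s_{k-1},\Delta z_k\rangle=\langle s_k,\Delta z_k\rangle-m_k^x-m_k^y.$$
Together with (5), this yields
$$\begin{aligned}
\Delta(\ell_k-I_k)&=h(z_k)-h(z_{k-1})-\langle\xi_k,p_k\rangle-\langle\lambda_k,M\Delta z_k\rangle+\langle c_k,c_{k-1}\rangle\\
&\ge\langle c_k,c_{k-1}\rangle-\langle M^Td_k+\zeta_k,\Delta z_k\rangle-m_k^x-m_k^y .
\end{aligned}$$
Moreover, $\langle c_k,c_{k-1}\rangle\ge\frac12\|c_k\|^2-\frac12\|M\Delta z_k\|^2$. Sum over $k$, and use Lemma 3 and $\sum\|c_k\|^2\ge\mathcal R^2-\mathcal Z^2-\sigma_K^2$. □

To combine the last two lemmas, we must bound the individual primal steps by their averages. It is essential that the constant below does not depend on $T$.

**Lemma 6** *We have $\mathcal Z^2\lesssim C_0(\mathcal D\mathcal R+\delta\mathcal R^2)$.*

*Proof* Write $\bar p_k=\frac1T\sum_{l=0}^{T-1}p_{k-l}$, and define $\bar q_k$ and $\bar d_k$ likewise. Then
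$$\mathcal D^2=\sum\big((1-\alpha)\|\bar p_k\|_P^2+\|\bar q_k\|_Q^2+\|\bar d_k\|^2\big),\qquad\mathcal D\le C_0\mathcal R .$$
By Lemma 3, $\sum\|p_k-\bar p_k\|_P^2$ and $\sum\|q_k-\bar q_k\|_Q^2$ are negligible. Hence
$$\sum\big(\|p_k\|_P^2+\|q_k\|_Q^2\big)\lesssim3\mathcal D^2\le C_0\mathcal D\mathcal R. \tag{14}$$

From (10) we get $\|d_k\|^2\le\langle d_k,v_k\rangle+\frac12\|q_{k-1}\|_Q^2-\frac12\|q_k\|_Q^2$. For $0\le l<T$, it follows that
$$\sum\|d_k\|^2\lesssim\sum\langle d_k,v_k\rangle\lesssim\sum\langle d_{k-l},v_{k-l}\rangle\lesssim\sum\langle d_{k-l},v_k\rangle+\delta\mathcal R^2 .$$
The second step changes at most $2T$ negligible terms. The third uses Young's inequality and the negligibility of $\sum\|v_k-v_{k-l}\|^2$. Averaging over $l$ gives
$$\sum\|d_k\|^2\lesssim\sum\langle\bar d_k,v_k\rangle+\delta\mathcal R^2\le C_0\mathcal D\mathcal R+\delta\mathcal R^2. \tag{15}$$

Finally, (4) and Lemma 3 give $\sum\|Ap_k\|^2\lesssim2\sum\|d_k\|^2$. Sum (6) over $k$ and insert this estimate, (14), (15) and Lemma 3. □

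These lemmas yield the descent property of Algorithm 1.

**Proposition 3** *There are $\mu,\delta\in(0,1]$ and $r_0,C_1>0$, independent of $f_2$ and of the starting point, such that for all $r\ge r_0$ and $N>K\ge T+3$,*
$$\max\{V_N,E_N\}+\frac\mu8\sum_{k=K+1}^N\|\Delta w_k\|^2\le E_K+C_1\sigma_K^2. \tag{16}$$

*Proof* Note that $E_k=I_k+(1+\mu)U_k-\mu(\ell_k-I_k)$. By (8) and Lemmas 4–6, there is $C_0\ge1$, independent of $\mu$ and $\delta$, such that
$$E_N-E_K\lesssim-r\sum\|\Delta\xi_k\|^2-\tfrac12\mathcal D^2-\tfrac\mu2\mathcal R^2+\mu C_0\mathcal D\mathcal R+C_0\delta\mathcal R^2 .$$
Choose $\mu=1/(4C_0^2)$ and then $\delta=\mu/(8C_0)$. This fixes $\kappa$ and $T$. Since $\mu C_0\mathcal D\mathcal R\le\frac12\mathcal D^2+\frac\mu8\mathcal R^2$, the right side is at most $-r\sum\|\Delta\xi_k\|^2-\frac\mu4\mathcal R^2$.

Next, $h(z_N')\ge h(z_N)+\langle s_N,n_N\rangle$ and $Mn_N=-c_N$ imply
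$$V_N-\ell_N\ge\langle d_N,c_N\rangle-\langle\zeta_N,n_N\rangle .$$
Thus $V_N\lesssim E_N$ by Lemma 3. Altogether, for some constant $C$,
$$\max\{V_N,E_N\}-E_K\le-r\sum\|\Delta\xi_k\|^2-\tfrac\mu4\mathcal R^2+C(\sigma_K^2+\mathcal X\mathcal R+\mathcal X^2).$$
Now use $C\mathcal X\mathcal R\le\frac\mu8\mathcal R^2+\frac{2C^2}\mu\mathcal X^2$ and $\mathcal X^2\le\sigma_K^2+\sum\|\Delta\xi_k\|^2$. This gives (16) with $r_0=C+2C^2/\mu+\mu/8$. □

We can now prove the main result. The last step of the proof is a version of the KL argument of [4], applied to tail sums.

**Theorem 1** *Suppose that Assumption 1 holds, with an arbitrary penalty $\beta>0$. There is $r_0>0$, independent of $f_2$ and of the starting point, such that Algorithm 1 has the following properties for every $r\ge r_0$.*

(i) *If $\{z_k\}$ is bounded, or if $\Phi$ is bounded below on the feasible set, then $\sum_{k\ge1}\|\Delta w_k\|^2<\infty$. Moreover, every accumulation point of $\{\omega_k\}$ is a critical point of (1).*

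(ii) *If $\{\omega_k\}$ is bounded and $f_1,f_2,g$ are definable, then*
$$\sum_{k\ge1}\|w_k-w_{k-1}\|<\infty,$$
*and $\{\omega_k\}$ converges to a critical point of (1).*

*Proof* Take the constants of Proposition 3.

(i) The Fenchel–Young inequality gives $V_N\ge\Phi(z_N')$, and $z_N'$ is feasible. If $\{z_k\}$ is bounded, then so is $\{z_k'\}$ by (7), and the lower semicontinuous function $\Phi$ is bounded below along it. Thus $\{V_N\}$ is bounded below under either hypothesis, and (16) gives square summability.

In particular, $c_k$, $d_k$, $\zeta_k$ and $\Delta w_k$ tend to zero. Let a subsequence of $\{\omega_k\}$ converge to $(\bar x,\bar y,\bar\lambda)$. By (5),
$$\xi_k\in\partial f_2(x_{k-1}-r\Delta\xi_k). \tag{17}$$
Since $\partial f_2$ is locally bounded, a further subsequence satisfies $\xi_k\to\bar\xi\in\partial f_2(\bar x)$. Passing to the limit in (5) gives $\bar\xi+A^T\bar\lambda\in\partial f_1(\bar x)$ and $B^T\bar\lambda\in\partial g(\bar y)$. Also $A\bar x+B\bar y=b$, so the limit is critical.

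(ii) By (i) and (17), $\{w_k\}$ is bounded and $\sigma_k\to0$. The subgradients in (5) and (7) are therefore bounded. Along any subsequence with $z_k\to\bar z$, we have $z_k'\to\bar z$, and both $h(z_k)$ and $F(z_k')$ tend to $h(\bar z)<\infty$. Hence
$$V_k-\ell_k=F(z_k')-h(z_k)-\langle\xi_k,x_k'-x_k\rangle+\langle\lambda_k,c_k\rangle\to0 .$$
It follows that $\{E_k\}$ is bounded below. By (16), $\limsup_NE_N\le E_K+C_1\sigma_K^2$ for all large $K$. So $E_k$ converges to a finite limit $\Lambda$, and $V_k$ and $\ell_k$ converge to $\Lambda$ as well.

Put
$$\tau_k=\sum_{j>k}\|\Delta w_j\|^2,\qquad t_k=\max\{|V_k-\Lambda|,|\ell_k-\Lambda|\}.$$
Then $\sigma_k^2=\tau_{k-T-3}-\tau_k$ and $E_k-\Lambda\le3t_k$. Letting $N\to\infty$ in (16), we find $C_2>0$ with
$$\tau_{k-T-3}\le C_2\max\{t_k,\sigma_k^2\}. \tag{18}$$

By (5) and (7),
$$(x_{k-1}-r\Delta\xi_k-x_k',\ \varepsilon_k-\zeta_k)\in\partial\Psi(\xi_k,z_k'),$$
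$$(-p_k-r\Delta\xi_k,\ -M^Td_k-\zeta_k,\ -c_k)\in\partial\mathcal L(w_k).$$
Both vectors have norm $O(\sigma_k)$. The conjugate $f_2^*$ is definable, so Lemma 2 applies to $\Psi$ and $\mathcal L$. Adding and rescaling the two resulting functions gives a single $\varphi$ such that $\varphi'(t_k)\sigma_k\ge1$ for all large $k$ with $t_k>0$.

Define the concave function $\chi(t)=C_2\varphi(t/C_2)+2\sqrt{C_2t}$. Let $k$ be large and suppose that $t=\tau_{k-T-3}>0$. By (18), either $t_k\ge t/C_2$ or $\sigma_k^2\ge t/C_2$. In the first case $\varphi'(t/C_2)\sigma_k\ge1$, and in the second $\sqrt{C_2/t}\,\sigma_k\ge1$. Thus $\chi'(t)\sigma_k\ge1$, and concavity gives
$$\sigma_k\le\chi'(\tau_{k-T-3})\,\sigma_k^2\le\chi(\tau_{k-T-3})-\chi(\tau_k).$$
If $t=0$, then $\sigma_k=0$ and the same bound on $\sigma_k$ holds. The right side is summable by telescoping, and $\|\Delta w_k\|\le\sigma_k$. Hence $\{w_k\}$ has finite length, and the limit of $\{\omega_k\}$ is critical by (i). □

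The boundedness criterion in [17, Lemma 7] needs a further lower bound on $\beta$ and separate coercivity conditions on the two blocks. In our setting it suffices to consider the objective on the feasible set.

**Lemma 7** *Let Assumption 1 hold and let $r\ge r_0$. Suppose that the sets $\{z:Mz=b,\ \Phi(z)\le t\}$ are bounded, and that some feasible point $z^\circ$ lies in the interior of $\operatorname{dom}h$. Then $\{w_k\}$ is bounded.*

*Proof* The function $\Phi$ is bounded below on the feasible set, so $\Delta w_k\to0$ by Theorem 1(i). By (16), $\Phi(z_N')\le V_N$ is bounded above. Thus $\{z_k'\}$ is bounded. So are $\{z_k\}$, by (7), and $\{\xi_k\}$, by (17).

Choose $\epsilon>0$ such that $h$ is bounded on the closed ball of radius $\epsilon$ about $z^\circ$. Uniformly for $\|u\|\le\epsilon$,
$$h(z^\circ+u)\ge h(z_k)+\langle s_k,z^\circ+u-z_k\rangle\ge\langle M^T\lambda_k,u\rangle-\langle\lambda_k,c_k\rangle-O(1).$$
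Therefore $\epsilon\|M^T\lambda_k\|\le\|\lambda_k\|\|c_k\|+O(1)$. Since $b\in\operatorname{Im}M$, we have $\lambda_k-\lambda_0\in\operatorname{Im}M$, and $M^T$ is injective on this subspace. As $c_k\to0$, the sequence $\{\lambda_k\}$ is bounded. □

## 5 Examples

In this section we test the hypotheses of Theorem 1 on explicit semialgebraic instances. We identify $\mathbb R^2$ with $\mathbb C$ and return to a general $\beta$. Rotating orbits were used in a similar way for the heavy-ball method in [7].

### 5.1 The parameters $r$ and $\alpha$

Let $x\in\mathbb C$, $y\in\mathbb R$, $f_1=0$, $g(y)=y^2/2$, $A=I$, $B=0$, $b=0$ and $Q=0$. The convex part is stable by Proposition 1(iii).

First take $f_2(x)=|x|$, $P=0$ and $0\le r<1/\beta$. Choose $\nu\ne1$ with $|\nu|=1$ and $\nu+\nu^{-1}=1+r\beta$, and put
$$\xi_k=-\lambda_k=\nu^k,\qquad x_k=(\nu^k-\nu^{k-1})/\beta,\qquad y_k=0 .$$
The $x$-step reads $\xi_k+\lambda_k=0$ and the multiplier step reads $\Delta\lambda_k=-\beta x_k$, and both hold. The $\xi$-step holds because
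$$x_k-r\Delta\xi_{k+1}=\frac{1-r\beta}\beta\,\nu^{k+1},$$
and $\nabla f_2=\nu^{k+1}$ at this point. This run is bounded and stays at a fixed positive distance from the feasible set. So a lower bound on $r$ is necessary, and for $r=0$ no penalty ensures convergence on this problem.

Next take $f_2=0$, $P=I$, $\alpha\in(1/2,1)$, $\beta=2\alpha-1$ and any $r$. Then $\lambda_k=p_k-\alpha p_{k-1}$ for $k\ge1$. Hence $\{x_k\}_{k\ge-1}$ satisfies a linear recurrence with characteristic polynomial
$$(1+\beta)t^3-(2+\alpha)t^2+(1+2\alpha)t-\alpha=(2t-1)(\alpha t^2-t+\alpha).$$
The quadratic factor has two nonreal roots of modulus one. If $x_{-1}=x_0\ne0$, the sequence is not a multiple of $2^{-k}$, so it is bounded and does not converge. Thus the bound $1/3$ in Assumption 1 cannot be raised above $1/2$. We leave the range $[1/3,1/2]$ open.

### 5.2 The stability condition

Let $x=(u,v)\in\mathbb C^2$ and $y\in\mathbb C$, with the constraint $x-(y,0)=0$. Take $g=0$, $P=Q=0$ and
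$$f_1(u,v)=\max_{t\ge0}\{|v+tu|-t^2/2\},\qquad f_2(u,v)=\gamma|u| .$$
These functions are finite, convex and semialgebraic. On the feasible set, $\Phi=|u|^2/2-\gamma|u|$ is level-bounded. We claim that *for every $\beta>0$ and $r\ge0$ there is $\gamma>0$ for which Algorithm 1 has a nonconstant periodic run.* Hence Theorem 1 is false without stability.

For $a>0$ and a large integer $n$, let
$$\vartheta=\frac{2\pi}n,\quad\nu=e^{i\vartheta},\quad\varpi=1-\nu^{-1},\quad U=a+\frac{i\sin\vartheta}{\beta a},\quad X=a+\beta\varpi U .$$
Consider
$$x_k=(U,-\varpi/\beta)\nu^k,\qquad y_k=U\nu^k,\qquad\lambda_k=(0,\nu^k),\qquad\xi_k=(X\nu^k,0).$$
The $y$-step and the multiplier step hold by substitution. The $x$-step requires $(a,1)\nu^k\in\partial f_1(x_k)$.

The number $m_0=aU-\varpi/\beta=a^2-(1-\cos\vartheta)/\beta$ is real, and it is positive for large $n$. It therefore suffices that $t=a$ attains the maximum defining $f_1(x_k)$, that is,
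$$|m_0+\tau U|\le m_0+a\tau+\tau^2/2\qquad\text{for all }\tau\ge-a .$$
For large $n$ the right side is positive. After squaring, the inequality follows from $(\operatorname{Im}U)^2\le m_0-3a^2/4$. This holds for large $n$, uniformly for $a$ in compact subsets of $(0,\infty)$.

The $\xi$-step holds with $\gamma=|X|$ if $Y=U/(\nu X)-r\varpi$ is a positive real number. Locally uniformly in $a$,
$$Y=1+i\vartheta\Big(\frac1{\beta a^2}-1-\beta-r\Big)+O(\vartheta^2).$$
The bracket changes sign at $a=(\beta(1+\beta+r))^{-1/2}$. For large $n$, the intermediate value theorem gives a nearby $a$ with $\operatorname{Im}Y=0$ and $\operatorname{Re}Y>0$. This proves the claim.

## Appendix

**Proof of Proposition 1** In each case we write $h=h_0+h_1$, where $h_1$ is convex with an $L$-Lipschitz gradient and $L>0$. Put $F_0=h_0+\iota_{\{Mz=b\}}$. We first find $\kappa_0\ge1$ such that, whenever $s_0\in\partial h_0(z)$, some point $z''$ satisfies
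$$s_0\in\partial F_0(z''),\qquad\|z''-z\|\le\kappa_0\|Mz-b\|. \tag{19}$$

In case (i), take $h_0(z)=f_1(x)$. Feasibility gives $Mz-b\in\operatorname{Im}B$, so $z''=(x,\ y-B^\dagger(Mz-b))$ works, where $B^\dagger$ is the pseudoinverse. Case (ii) is symmetric.

In case (iii), let $h_0$ be the polyhedral part. The point $z$ minimizes $h_0-\langle s_0,\cdot\rangle$ on the whole space, and hence on $\{u:Mu=Mz\}$. The same function has a finite infimum on $\{u:Mu=b\}$. In epigraph form, these are linear programs with the same cost and with a matrix independent of $z$ and $s_0$. Their right sides differ only through $Mz-b$. Lemma 1 gives (19).

Now let $s=s_0+\nabla h_1(z)\in\partial h(z)$, and take $z''$ from (19). For $t>0$, let $z'$ minimize $F-\langle s,\cdot\rangle+\frac t2\|\cdot-z''\|^2$. Then
$$s':=s-t(z'-z'')\in\partial F(z')=\partial F_0(z')+\nabla h_1(z').$$
Put $e=\nabla h_1(z)-\nabla h_1(z')$. Monotonicity of $\partial F_0$ and cocoercivity of $\nabla h_1$ give
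$$t\|z'-z''\|^2\le\langle e,z'-z''\rangle\le-\frac{\|e\|^2}L+\langle e,z-z''\rangle\le\frac L4\|z-z''\|^2 .$$
With $t=4\delta^2/(L\kappa_0^2)$, we obtain (2) for $\kappa=\kappa_0+L\kappa_0^2/(4\delta)$. □

**Proof of Proposition 2** Here $f_1=\rho\|\cdot\|_1$ is polyhedral and $g$ is a convex quadratic, so Proposition 1(iii) applies. Assumption 1(c) holds because $A=I$ and $H$ is injective. Since $\|x\|_1\ge\|x\|_2$, we have $\Phi(x,y)\ge\frac12\|Hy-y^0\|^2$. Hence $\Phi$ is level-bounded on $\{x=\mathsf Ky\}$. As $h$ is finite everywhere, Lemma 7 shows that the iterates are bounded. All the data are semialgebraic, and Theorem 1(ii) completes the proof. □
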